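# Update and Stepsize Thresholds for Deterministic Online Coordinate Descent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many block updates $k$ per time step online coordinate descent needs for its dynamic regret to be controlled by the squared path length of the minimizers. The costs are $\mu$-strongly convex and $L$-smooth with feasible unconstrained minimizers, $\kappa=L/\mu$, there are $P$ blocks, and the stepsize $\alpha<2/L$ is constant. For the Gauss–Southwell rule, with $\kappa$ and $P/\ln\kappa$ large in terms of $\varepsilon$, every $k\le(\frac13-\varepsilon)P\ln\kappa/(\alpha\mu)$ admits superlinear regret although the minimizer never moves. An upper bound shows that the constant $\frac13$ is exact as $\alpha L\to0$. For the cyclic rule with whole sweeps and large $\kappa$, the largest stepsize at which one sweep suffices has order $1/(L\sqrt\kappa\log P)$. Above this order, and up to a small multiple of $1/(L\log P)$, the required number of sweeps has order $\alpha L\kappa\log^2P$ for quadratic costs, and is larger by at most a factor $O(\ln\kappa)$ for general costs.

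## 1 Introduction

In online convex optimization (OCO), a decision is made before the current cost is revealed, and only a little computation is possible before the cost changes [16]. For smooth strongly convex costs, each short gradient step contracts the distance to the current minimizer. This yields dynamic regret bounds in terms of the path length of the minimizers [8] and of their squared path length $C_{T,2}$ [15].

Lin, Shames and Nešić [7] extended this theory to coordinate descent. They observed that a cyclic or Gauss–Southwell update can increase the distance to the minimizer, and compensated by making $k$ updates per time step. Their Theorems 6 and 7 give $O(C_{T,2})$ regret once $k$ is large. The proofs convert a decrease in cost into a decrease in distance and lose a factor $\kappa$, as in the dwell-time analysis of switched systems [6]. The same conversion applies to other offline rates for the Gauss–Southwell rule [12] and the cyclic rule [1,14]; see [3] for recent worst-case analyses. For small stepsizes it asks for about $P\ln\kappa/(2\alpha\mu)$ updates at best, under either rule. We know of no earlier lower bound showing whether this much work is needed. Slow offline convergence gives no such bound, because both rules converge for every $k$ when the cost is fixed.

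This paper shows that the two rules behave in opposite ways. First, the Gauss–Southwell rule needs order $P\ln\kappa/(\alpha\mu)$ updates when $\kappa$ and $P/\ln\kappa$ are large, so a smaller stepsize increases the required work. Second, its exact leading constant for small $\alpha L$ is $\frac13$. Lastly, one cyclic sweep suffices if $\alpha$ is below a critical stepsize, whose order we determine for large $\kappa$. Just above that order, the required number of sweeps jumps to at least order $\sqrt\kappa\log P$.

**Table 1.** Conditions on $k$, with $\tau=\alpha L\lceil\log_2P\rceil$ and $s=1-\alpha L/2$. Here $c,C$ denote absolute constants. In the cyclic rows, $k$ is a multiple of $P$.

| Rule and regime | Superlinear regret possible | $O(C_{T,2})$ regret |
|---|---|---|
| Gauss–Southwell, $\kappa$ and $P/\ln\kappa$ large | $k\le(\frac13-\varepsilon)\frac{P\ln\kappa}{\alpha\mu}$ | $k\ge\frac{P}{s\alpha\mu}\left(\frac{\ln\kappa}{2+s}+2\right)$ |
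| Cyclic, $\tau\le1/(8\sqrt\kappa)$ | never | $k\ge P$ |
| Cyclic, $C/\sqrt\kappa\le\tau\le c$, quadratic costs | $k\le c\frac{P\tau^2}{\alpha\mu}$ | $k\ge C\frac{P\tau^2}{\alpha\mu}$ |
| Cyclic, $C/\sqrt\kappa\le\tau\le c$, general costs | $k\le c\frac{P\tau^2}{\alpha\mu}$ | $k>16\frac{P\tau^2\ln\kappa}{\alpha\mu}$ |

Several ideas come from earlier work. The potential in Theorem 2 adapts the analysis of the pure greedy algorithm by DeVore and Temlyakov [2], and a related argument for AdaBoost appears in [10]. Leading a greedy method through fresh coordinates is the basis of lower bounds for matching pursuit; see [4] and its references. Our example must in addition be strongly convex and end in a state from which it can be restarted. The factor $\log P$ comes from triangular truncation [5], whose role in offline cyclic methods for quadratics is known [13,14].

Section 2 formulates the problem and Section 3 describes the algorithms. Sections 4 and 5 treat the Gauss–Southwell and cyclic rules. Section 6 summarizes the results.

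*Notation:* $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ are the Euclidean, maximum and operator norms. A vector $x\in\mathbb R^n$ has blocks $x_{(1)},\dots,x_{(P)}$ with $P\ge2$, and $\nabla_{(i)}f$ is the $i$-th block of $\nabla f$. The strictly block lower triangular part of a matrix $A$ is $\operatorname{tril}(A)$. Within proofs, $O(\cdot)$ hides absolute constants only.

## 2 Problem formulation

At time $t$ the algorithm holds a point $x_t$ in a nonempty closed convex set $\Theta\subseteq\mathbb R^n$, pays $f_t(x_t)$, and then receives $f_t$.

**Assumption 1.** Each $f_t:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and its unconstrained minimizer $x_t^*$ lies in $\Theta$.

These are the hypotheses of [7, Theorems 6 and 7], with the block Lipschitz constants taken to be $L$. The dynamic regret and the squared path length are
$$R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad C_{T,2}=\sum_{t=2}^T|x_t^*-x_{t-1}^*|^2 .$$
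When studying one cost $f$, we translate its minimizer and its minimum value to zero. We then have the standard inequalities [11, Section 2.1]
$$\frac\mu2|x|^2\le f(x)\le\frac L2|x|^2,\qquad 2\mu f(x)\le|\nabla f(x)|^2,\qquad \langle\nabla f(x),x\rangle\ge f(x)+\frac{|\nabla f(x)|^2}{2L}.\tag{1}$$

## 3 Online coordinate descent algorithms

The following scheme covers Algorithms 4 and 5 of [7].

**Algorithm 1.** Given $x_1\in\Theta$, $\alpha$ and $k$, do the following at each time $t$.

1. **Initialization:** $y\leftarrow x_t$.
2. **Update**, $k$ times: select a block $i$ and set $y_{(i)}\leftarrow y_{(i)}-\alpha\nabla_{(i)}f_t(y)$.
3. **Projection:** $x_{t+1}\leftarrow\Pi_\Theta(y)$.

The *Gauss–Southwell rule* selects a block maximizing $|\nabla_{(i)}f_t(y)|$, with any deterministic tie-breaking. The *cyclic rule* visits $1,\dots,P$ in turn, and one pass is a *sweep*.

We assume $0<\alpha<2/L$ throughout, since larger stepsizes already fail on $\frac L2|x|^2$. Put $s=1-\alpha L/2$. By smoothness, an update with displacement $d$ satisfies
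$$f(y+d)\le f(y)-\frac s\alpha|d|^2.\tag{2}$$

**Definition 1.** Algorithm 1 *tracks* if there is a constant $M$ such that $R_T^d\le M(|x_1-x_1^*|^2+C_{T,2})$ for all $T$, $\Theta$, $x_1$ and costs satisfying Assumption 1. It *diverges* if, for $\Theta=\mathbb R^n$, some $x_1$ and some such costs with $x_t^*=0$ for all $t$ give $R_T^d/T\to\infty$.

In a divergent example $C_{T,2}=0$, and the regret against the best fixed point equals $R_T^d$. It suffices to construct such examples for scalar blocks. For larger blocks, use one coordinate of each block, give all unused coordinates the cost $\frac\mu2|\cdot|^2$, and start them at zero.

**Lemma 1.** *Suppose Assumption 1 holds and Step 2 always ends with $|y-x_t^*|\le\chi|x_t-x_t^*|$, where $\chi<1$ is fixed. Then Algorithm 1 tracks with $M=L/(2(1-\chi)^2)$.*

**Proof.** Let $e_t=|x_t-x_t^*|$. Projection is nonexpansive, so $e_{t+1}\le\chi e_t+|x_{t+1}^*-x_t^*|$. The triangle inequality in $\mathbb R^T$ gives $|e|\le\chi|e|+(e_1^2+C_{T,2})^{1/2}$. By (1), $R_T^d\le\frac L2|e|^2$. ∎

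## 4 Regret bounds for the Gauss–Southwell rule

### 4.1 Lower bound for strongly convex functions

**Theorem 1.** *For every $\varepsilon\in(0,\frac13)$ there is $C_\varepsilon$ with the following property. Suppose $\kappa\ge C_\varepsilon$, $P\ge C_\varepsilon\ln\kappa$ and $0<\alpha<2/L$. Then Algorithm 1 with the Gauss–Southwell rule diverges whenever*
$$k\le\Big(\frac13-\varepsilon\Big)\frac{P\ln\kappa}{\alpha\mu}.$$

We build a cost on which the rule first enlarges almost all coordinates by a factor of nearly $\kappa^{1/3}$. Afterwards it can only shrink them one at a time, by the factor $1-\alpha\mu$.

Fix $\delta\in(0,1/100]$ and set
$$q=1-\delta,\quad\gamma=1-\delta^2,\quad\beta=1-3\delta^2,\quad r_\pm=1+\frac\delta2\pm20\delta^2,\quad m=\Big\lfloor\frac{(1-\delta)\ln\kappa}{\ln(r_+/q)}\Big\rfloor,$$
$$w=\delta^4P,\qquad W_j=\frac{\delta^5L}{8}q^{j-1},\qquad B=\frac{12m\,r_+^m}{\delta^2},\qquad\rho=\frac{\delta r_-^m}{8}.$$
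Note that $(r_+/q)^m\le\kappa^{1-\delta}$. Hence, if $\kappa$ and $P/\ln\kappa$ are large in terms of $\delta$,
$$1\le m\le\delta^2P,\qquad w\ge1,\qquad\rho\ge2,\qquad\kappa\ge4,\qquad2\mu B<\delta^2W_{m+1}.\tag{3}$$

Choose disjoint groups $S_1,\dots,S_m$ of $\lfloor\delta^2P/m\rfloor$ coordinates each, called *ladder* coordinates. The remaining $N\ge(1-\delta^2)P$ coordinates form the *bulk* $S_{m+1}$. Write $Y$ and $X$ for the sums of the ladder and bulk coordinates of $x$. A nonzero $x$ is *flat* if every bulk coordinate has modulus at least $|x|_\infty/2$.

For $j\le m$, let $a_j$ equal $\beta$ on the groups before $S_j$, $-1$ on $S_j$, and $-\gamma$ on the groups after $S_j$. Let $a_{m+1}$ equal $\gamma$ on the ladder and $-1$ on the bulk. Define
$$v_j=a_j-qa_{j+1}\ \ (j\le m),\qquad v_{m+1}=a_{m+1},\qquad z_j=\langle v_j,x\rangle,$$
$$f(x)=\frac\mu2|x|^2+h(x),\qquad h(x)=\sum_{j=1}^{m+1}W_j\psi(z_j),\tag{4}$$
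where $\psi(0)=0$ and $\psi'(z)=\min\{1,\max\{0,z/w\}\}$.

The function $h$ is convex and nonnegative, and $h(0)=0$. Its gradient has Lipschitz constant at most $\sum_jW_j|v_j|^2/w\le4PW_1/(\delta w)=L/2$. Thus $f$ satisfies Assumption 1 with minimizer $0$.

For $j\le m$, the entries of $v_j$ lie in
$$[\delta-3\delta^2,\delta]\ \text{ before }S_j,\qquad[-2,-2+2\delta]\ \text{ on }S_j,\qquad[-\delta,-\delta+\delta^2]\ \text{ after }S_j.\tag{5}$$
If $x\ge0$, then $z_j\le\delta(\beta Y-\gamma X)$ for $j<m$, and $z_m\le(\beta-q\gamma)Y-(\gamma-q)X$. Substituting $X=\gamma Y-z_{m+1}$ and using $\gamma^2-\beta\ge\delta^2$ gives
$$z_j\le\delta\max\{z_{m+1},0\}-\delta^3Y\qquad(x\ge0,\ j\le m).\tag{6}$$

**Lemma 2.** *Suppose (3) holds. Run Gauss–Southwell updates on (4), with arbitrary tie-breaking, from a point with ladder coordinates in $[0,1]$ and bulk coordinates in $[-1,-\frac12]$. After finitely many updates the iterate is flat and all bulk coordinates are at least $\rho/2$. Every later update multiplies a coordinate of largest modulus by $1-\alpha\mu$.*

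**Proof.** *Step 1: the selected coordinate.* Suppose $|x|_\infty\le B$. Say that $x$ is in *stage $j$* if $z_j>0$, $z_l\le0$ for $l<j$, and $z_l\ge w$ for $l>j$. In a stage $j\le m$ the sum defining $\nabla h$ telescopes to
$$\nabla h=\psi'(z_j)W_ja_j+(1-\psi'(z_j))W_{j+1}a_{j+1}.$$
In stage $m+1$ only the first term is present. By (3), the term $\mu x$ changes each partial derivative by less than $\delta^2W_{m+1}/2$. This has two consequences.

- **(a)** If $z_j\ge w$, the update raises a coordinate of $S_j$. Indeed, $\nabla h=W_ja_j$ equals $-W_j$ there and has modulus at most $\gamma W_j$ elsewhere.
- **(b)** If $j\le m$ and $z_j<w$, the update raises a coordinate of $S_j$ or of a later group. Indeed, the bulk entry of each $a_l$ is negative, and its modulus exceeds every positive entry by at least $\delta^2$. So the selected coordinate has negative partial derivatives of both $f$ and $h$, whereas $\nabla h$ is positive before $S_j$.

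Each update has length at most $2\alpha W_1\le1$. Since $\nabla h$ is constant on each group, a raised coordinate is a smallest one in its group. Coordinates in the same group therefore continue to differ by at most $1$.

*Step 2: growth.* Put $A_j^-=\frac13\delta Pr_-^{j-1}$ and $A_j^+=\delta Pr_+^{j-1}$. We show that, while $|x|_\infty\le B$, the stages occur in order and stage $j$ starts with
$$z_l\ge A_j^-\quad(j\le l\le m+1),\qquad z_l\le A_j^+\quad(j\le l\le m).\tag{7}$$
Initially $z_l\ge(\delta-\delta^2)N/2-2\delta^2P\ge\delta P/3$ for all $l$, and $z_l\le\delta P$ for $l\le m$. This is (7) for $j=1$.

Consider a stage $j\le m$. It begins with updates of type (a). By (5), their total length $D_j$ satisfies
$$\frac{A_j^--w}2\le D_j\le\frac{A_j^+}{2-2\delta}+1.$$
The remaining updates have type (b), and each lowers $z_j$ by at least $\delta/2$ times its length. Their total length is at most $2w/\delta+1\le3\delta^3P$, so they change each $z_l$ by at most $6\delta^3P$.

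Throughout the stage, $z_l\ge A_j^--6\delta^3P\ge w$ for $l>j$, and $z_l$ decreases for $l<j$. Update lengths are bounded below, so stage $j+1$ is reached. Then (7) holds for $j+1$, because
$$A_j^-+(\delta-3\delta^2)\frac{A_j^--w}2-6\delta^3P\ge r_-A_j^-,\qquad A_j^++\delta\Big(\frac{A_j^+}{2-2\delta}+1\Big)+6\delta^3P\le r_+A_j^+.$$

The total length in stage $j$ is at most $A_j^+$, and $\sum_{j\le m}A_j^+\le2Pr_+^m$. Hence stage $m+1$ starts with $z_{m+1}\le3Pr_+^m$. Follow its updates of type (a) until $z_{m+1}<w$. They have total length at most $3Pr_+^m$.

Each group has at least $\delta^2P/(2m)$ members. So far, all coordinates therefore lie between $-1$ and $2+10mr_+^m/\delta^2\le B$. The upper bounds on length also apply to unfinished stages, so induction on the updates justifies the hypothesis $|x|_\infty\le B$. At the end of this step,
$$X>\gamma Y-w\ge\gamma D_m-w\ge\rho P.$$
In particular all bulk coordinates are at least $\rho-1\ge1$, and $x\ge0$.

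*Step 3: the last term of $h$ vanishes.* While $z_{m+1}>0$ we maintain the following properties: $x\ge0$, $|x|_\infty\le B$, $z_{m+1}\le w$, $X\ge\rho P$, and bulk coordinates differ by at most $1$.

They imply $Y\ge X\ge P$. By (6), $z_j\le0$ for $j\le m$, and so $\nabla f=\mu x+\psi'(z_{m+1})W_{m+1}a_{m+1}$. The largest ladder coordinate is at least $X/(\delta^2P)$, which exceeds every bulk coordinate by more than $1$. Thus the update either lowers a largest ladder coordinate or raises a smallest bulk coordinate, and its length is in $[\alpha\mu,1]$. Both moves preserve the listed properties and lower $z_{m+1}$ by at least $\gamma\alpha\mu$. Eventually $z_{m+1}\le0$.

*Step 4: decay.* Now $x$ lies in the set $Z$ of nonnegative vectors with $\gamma Y\le X$ whose bulk coordinates are within a factor $2$ of each other. By (6), $\nabla f=\mu x$ on $Z$. An update therefore multiplies a largest coordinate by $1-\alpha\mu\ge\frac12$.

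If this is a ladder coordinate, the iterate stays in $Z$. If it is a bulk coordinate of value $b$, then afterwards all bulk coordinates lie in $[b/2,b]$, and $Y\le\delta^2Pb\le Nb/2\le X$. So $Z$ is invariant.

A bulk coordinate is eventually selected, since otherwise the ladder would tend to zero while the bulk stayed fixed. Just before the first such update, the iterate is flat and its bulk coordinates are still at least $\rho-1\ge\rho/2$. ∎

**Proof of Theorem 1.** As $\delta\to0$, we have $\ln r_-/\ln(r_+/q)\to\frac13$. Choose $\delta$ with
$$(1-\delta)\frac{\ln r_-}{\ln(r_+/q)}>\frac{1/3-\varepsilon}{1-\delta}.$$
Since $\alpha\mu<2/\kappa$, we have $-\ln(1-\alpha\mu)\le(1+\delta)\alpha\mu$ for large $\kappa$. So for large $C_\varepsilon$, (3) holds and
$$(1-\alpha\mu)^{k/N}\ge\kappa^{-(1/3-\varepsilon)/(1-\delta)}\ge4/\rho.\tag{8}$$

Let $x_t$ be flat. Sign changes of coordinates and the scaling $f\mapsto b^2f(\cdot/b)$ preserve Assumption 1. We may thus assume that $|x_t|_\infty=1$ and that $x_t$ is a starting point for Lemma 2. Use the cost (4) until the end of the time step in which the conclusion of that lemma is reached. Call this period an *epoch*.

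At most $k$ updates remain in that last time step. They preserve flatness, and they multiply the product of the bulk coordinates by at least $(1-\alpha\mu)^k$. By (8), the epoch ends at a flat point $x'$ with
$$|x'|_\infty\ge\frac\rho2(1-\alpha\mu)^{k/N}\ge2.$$
Start from a flat $x_1$ and repeat. Each epoch at least doubles the maximum norm. By (1) and (2), every cost paid in an epoch ending at $x'$ is at least $\frac\mu2|x'|^2$. Hence $f_t(x_t)\to\infty$. The algorithm is deterministic, so the whole sequence can be fixed in advance. ∎

**Remark 1.** For $C_\varepsilon\ln C_\varepsilon\le P<C_\varepsilon\ln\kappa$, apply the theorem with $\mu e^{P/C_\varepsilon}$ in place of $L$. Thus tracking requires $k=\Omega\big(P\min\{P,\ln\kappa\}/(\alpha\mu)\big)$ whenever $P$ and $\kappa$ exceed an absolute constant.

**Remark 2.** The regret remains linear on a bounded set. Between epochs, use the cost $\frac\mu2|x|^2$ as long as $|x_t|_\infty>1$. Flatness is preserved, and if $|x_1|_\infty=1$, then by (8) every epoch starts with $2/\rho\le|x_t|_\infty\le1$. By (1) and (2), the iterates stay in the ball of radius $\sqrt{\kappa P}$, which can serve as $\Theta$. Since $\rho\le\sqrt\kappa$, we obtain $R_T^d\ge2\mu T/\kappa$.

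Neither this bound nor the gradient bound $G=L\sqrt{\kappa P}$ depends on $\alpha$. For $k=1$ and small $\alpha$, this contradicts [7, Proposition 1], which bounds the regret by that of online gradient descent plus $G^2\alpha T$. Its proof compares one step of the two methods from a common point and does not control the distance between their trajectories. Theorems 6 and 7 of [7] do not rely on it.

### 4.2 Upper bound for strongly convex functions

**Theorem 2.** *Suppose Assumption 1 holds, $0<\alpha<2/L$, and*
$$k\ge\frac P{s\alpha\mu}\Big(\frac{\ln\kappa}{2+s}+2\Big).$$
*Then Algorithm 1 with the Gauss–Southwell rule satisfies $R_T^d\le2L(|x_1-x_1^*|^2+C_{T,2})$.*

**Proof.** Let $y_0,\dots,y_k$ be the iterates in one time step. We may assume that none is the minimizer $0$. Put
$$G_j=\max_i|\nabla_{(i)}f(y_j)|,\qquad b_j=\sqrt P|y_0|+\alpha\sum_{l<j}G_l,\qquad\varphi_j=\frac{2f(y_j)}{L|y_0|^2}\le1.$$
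The block norms of $y_j$ sum to at most $b_j$, so $f(y_j)\le G_jb_j$ by (1). With $u=\alpha G_j/b_j$, inequality (2) gives $\varphi_{j+1}\le(1-su)\varphi_j$, while $b_{j+1}=(1+u)b_j$. Thus $\varphi_jb_j^s$ is nonincreasing, and $b_j\le b_0\varphi_j^{-1/s}$.

Set $r=1+2/s$. Using $G_j\ge f(y_j)/b_j$ in (2) again gives
$$\varphi_{j+1}\le\varphi_j\Big(1-\frac{s\alpha L}{2P}\varphi_j^r\Big).$$
Since $(1-a)^{-r}\ge1+ra$ and $rs\ge2$, it follows that $\varphi_{j+1}^{-r}\ge\varphi_j^{-r}+\alpha L/P$. At $j_1=\lceil P/(\alpha\mu)\rceil$ we therefore have $\varphi_{j_1}\le\kappa^{-s/(2+s)}$.

For the remaining updates, (1) gives $G_j^2\ge2\mu f(y_j)/P$. Hence
$$\frac{|y_k|^2}{|y_0|^2}\le\kappa\varphi_k\le\kappa^{2/(2+s)}\exp\Big(-\frac{2s\alpha\mu}P(k-j_1)\Big).$$
As $s\alpha\mu\le\frac12$ and $P\ge2$, we have $s\alpha\mu j_1/P\le\frac54$. So the right side is at most $e^{-3/2}<\frac14$, and Lemma 1 applies with $\chi=\frac12$. ∎

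**Remark 3.** As $\kappa\to\infty$, $P/\ln\kappa\to\infty$ and $\alpha L\to0$, Theorems 1 and 2 show that the least $k$ for which the algorithm tracks is
$$(1+o(1))\,\frac{P\ln\kappa}{3\alpha\mu}.$$
For all $\alpha\le1/L$, the leading constants in the two theorems differ by at most a factor $12/5$. At $\alpha=1/L$ the correct order is thus $P\kappa\ln\kappa$, whereas [7, Theorem 7] asks for order $P^2\kappa(P+\ln\kappa)$.

## 5 Regret bounds for the cyclic rule

In this section $k=\nu P$ for a positive integer $\nu$, and $\tau=\alpha L\lceil\log_2P\rceil$. On the cost $\frac12x^\top Qx$, the displacement $\Delta$ of a sweep from $x$ satisfies
$$(I+\alpha\operatorname{tril}(Q))\Delta=-\alpha Qx.\tag{9}$$
We use the classical halving argument for triangular truncation, which does not require linearity.

**Lemma 3.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz. For $x,\Delta\in\mathbb R^n$, let $e_{(i)}=\Phi_{(i)}(x+\Delta_{<i})-\Phi_{(i)}(x)$, where $\Delta_{<i}$ keeps only the blocks before $i$. Then $|e|\le L\lceil\log_2P\rceil|\Delta|$. In particular, $\|\operatorname{tril}(A)\|\le\lceil\log_2P\rceil\|A\|$.*

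**Proof.** For one block, $e=0$. Otherwise split the blocks into consecutive halves $I_1,I_2$ of size at most $\lceil P/2\rceil$. Subtract from $e$ the vector supported on $I_2$ that equals $\Phi(x+\Delta_{I_1})-\Phi(x)$ there. This vector has norm at most $L|\Delta|$. On each half, the remainder has the form in the statement, with base points $x$ and $x+\Delta_{I_1}$ respectively. By induction and orthogonality, its norm is at most $L(\lceil\log_2P\rceil-1)|\Delta|$. ∎

### 5.1 Lower bound for strongly convex quadratic functions

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose $0<\alpha<2/L$ and $\bar\tau:=\min\{\tau,1\}\ge C/\sqrt\kappa$. Then Algorithm 1 with the cyclic rule diverges for every $\nu\le c\bar\tau^2/(\alpha\mu)$, and this range includes $\nu=1$. The costs can be taken to alternate periodically between two quadratics.*

Many sweeps on a nearly singular quadratic act like an oblique projection onto its near-kernel, which can lengthen a vector. The first lemma makes the projection as oblique as Lemma 3 allows. The second controls the approximation.

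**Lemma 4.** *There is an absolute $c_0>0$ such that, for every integer $\ell\ge1$, some orthogonal projection $H$ on $\mathbb R^{2^\ell}$ and unit vectors $u,v$ satisfy $Hu=0$, $Hv=v$ and $\langle u,\operatorname{tril}(H)v\rangle\ge c_0\ell$.*

**Proof.** Let $p=2^\ell$. Let $K$ be the skew-symmetric matrix with $K_{ab}=1/(\pi(a-b))$ for $a\ne b$. Hilbert's inequality [9] states that $\|K\|\le1$. Let $H_0$ project onto the odd coordinates, and let $u_0,v_0$ be the normalized indicators of the even and odd coordinates.

For $r\in(0,1]$, set $H=e^{rK}H_0e^{-rK}$, $u=e^{rK}u_0$ and $v=e^{rK}v_0$. Then $H=H_0+r(KH_0-H_0K)+O(r^2)$ and $\operatorname{tril}(H_0)=0$. Lemma 3 gives
$$\langle u,\operatorname{tril}(H)v\rangle=\frac{2r}p\sum_{\substack{a>b\\a\text{ even},\ b\text{ odd}}}K_{ab}+O(r^2\ell)=\frac r\pi\sum_{d=0}^{p/2-1}\frac{1-2d/p}{2d+1}+O(r^2\ell).$$
The last sum is at least an absolute constant times $\ell$. Take $r$ to be a small absolute constant. ∎

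**Lemma 5.** *Let $H$ be an orthogonal projection and let $\vartheta\in(0,1]$ satisfy $\vartheta\|\operatorname{tril}(H)\|\le\sigma\le\frac14$. Make $J$ sweeps with $Q=(\vartheta/\alpha)H+\mu I$ from a point $x$ with $|x|\le2$. Put $\eta=e^{-J\vartheta/2}$, and suppose $\zeta:=J\alpha\mu\le1$. Then the total displacement $D$ satisfies*
$$|H(x+D)|\le\eta|Hx|+O(\zeta),\tag{10}$$
$$(I-H)D=-\vartheta(I-H)\operatorname{tril}(H)D+O(\zeta),\tag{11}$$
$$D=-Hx+O\big((\eta+\sigma)|Hx|+\zeta\big).\tag{12}$$

**Proof.** By (9), a sweep from $y$ to $y^+$ satisfies
$$(I+\vartheta\operatorname{tril}(H))(y^+-y)=-\vartheta Hy-\alpha\mu y.$$
The inverse of the matrix on the left is within $\frac12$ of $I$. Hence
$$|Hy^+|\le(1-\vartheta/2)|Hy|+2\alpha\mu|y|,\qquad|y^+-y|\le2\vartheta|Hy|+2\alpha\mu|y|.$$
So $|y|+4|Hy|$ grows by at most the factor $1+10\alpha\mu$ per sweep, and it stays $O(1)$. Iterating the first inequality gives (10). Summing the sweep equations and applying $I-H$ gives (11). Together these yield $|D+Hx|\le\eta|Hx|+\sigma|D|+O(\zeta)$. Since $|D|\le|Hx|+|D+Hx|$, (12) follows. ∎

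**Proof of Theorem 3.** Let $\delta>0$ be a small absolute constant, on which the $O(\cdot)$ terms below do not depend. Set
$$\ell=\min\Big\{\lfloor\log_2P\rfloor,\Big\lceil\frac1{\alpha L}\Big\rceil\Big\},\qquad\vartheta=\frac{\delta\alpha L}4,\qquad\sigma=\vartheta\ell,\qquad\omega=\delta\sigma.$$
Then $\bar\tau/2\le\alpha L\ell\le3$, so $\delta\bar\tau/8\le\sigma\le\delta$. Work in the first $2^\ell$ coordinates, take $H,u,v$ from Lemma 4, and define
$$\hat x=\sqrt{1-\omega^2}\,u+\omega v,\qquad H'=I-\hat x\hat x^\top,\qquad Q_1=\frac\vartheta\alpha H+\mu I,\qquad Q_2=\frac{\delta\vartheta}\alpha H'+\mu I.$$
The hypothesis gives $\kappa\ge C^2$, so both $Q_1$ and $Q_2$ have spectrum in $[\mu,L]$.

Put $J_0=4\ln(1/\delta)/(\delta\vartheta)$ and $J_1=\delta^3\sigma^2/(\alpha\mu)$. For large $C$,
$$\frac{J_1}{J_0}=\frac{\delta^5\sigma^2\kappa}{16\ln(1/\delta)}\ge2.$$
For small $c$ we have $\nu\le J_1/2$, so $\nu$ has a multiple $J\in[J_0,J_1]$. Use $Q_1$ and $Q_2$ alternately, each for $J/\nu$ time steps. In both phases, Lemma 5 has $\eta\le\delta^2$ and $\zeta\le\delta^2\sigma\omega$.

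Consider the cone $\mathcal K=\{x:|H'x|\le\delta\omega\langle\hat x,x\rangle\}$, and start from $x\in\mathcal K$ with $\langle\hat x,x\rangle=1$. Then $Hx=\omega v+O(\delta\omega)$. By (12), the first phase has displacement $D=-\omega v+O(\delta\omega)$. By (11) and Lemma 4,
$$\langle u,D\rangle\ge(c_0-O(\delta))\sigma\omega.$$
Also $\omega\langle v,D\rangle=O(\omega^2)=O(\delta\sigma\omega)$. Therefore $\langle\hat x,D\rangle\ge(c_0/2-O(\delta))\sigma\omega$.

In the second phase, $\|\operatorname{tril}(H')\|\le1$ by the Frobenius bound for $\hat x\hat x^\top$. So Lemma 5 applies with $\delta\vartheta$ and $\delta\sigma$ in place of $\vartheta$ and $\sigma$. Since $|H'(x+D)|=O(\omega)$, the displacement $D'$ satisfies, by (12), (11) and (10) in turn,
$$|D'|=O(\omega),\qquad\langle\hat x,D'\rangle=O(\delta\sigma\omega),\qquad|H'(x+D+D')|=O(\delta^2\omega).$$
For small $\delta$, the point $x+D+D'$ lies in $\mathcal K$, and its component along $\hat x$ is at least $1+c_0\sigma\omega/4$.

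By linearity, the iterates from $x_1=\hat x$ grow geometrically from period to period. By (1) and (2), every cost paid in a phase is at least $\mu/2$ times the squared norm at the end of that phase. Hence $f_t(x_t)\to\infty$. Finally, $\bar\tau^2/(\alpha\mu)\ge C^2/2$, so the range includes $\nu=1$ when $C$ is large. ∎

### 5.2 Upper bounds for strongly convex functions

**Theorem 4.** *Suppose Assumption 1 holds. Algorithm 1 with the cyclic rule and $\nu$ sweeps per time step tracks in each of the following cases, where $c',C'>0$ are absolute constants.*

*(i) $\tau\le1/(8\sqrt\kappa)$ and $\nu\ge1$.*

*(ii) $\tau\le1/8$ and $\nu>16\tau^2\ln\kappa/(\alpha\mu)$.*

*(iii) The costs are restricted to quadratics, $\tau\le c'$, and $\nu\ge C'\tau^2/(\alpha\mu)$.*

**Proof.** In each case we verify the hypothesis of Lemma 1. We may assume that no iterate is the minimizer $0$.

Consider a sweep from $x$ to $x^+=x+\Delta$, and put $g=\nabla f(x)$. By Lemma 3, $\Delta=-\alpha(g+e)$ with $\alpha|e|\le\tau|\Delta|$. For $\tau\le\frac18$ this gives $\frac89\alpha|g|\le|\Delta|\le2\alpha|g|$. Expanding $|x+\Delta|^2$ and using (1) and $\alpha L\le\frac18$, we obtain
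$$|x^+|^2\le|x|^2-2\alpha f(x)-\frac\alpha{2L}|g|^2+4\alpha\tau|g||x|.\tag{13}$$

(i) Insert $4\tau|g||x|\le|g|^2/(2L)+8\tau^2L|x|^2$ into (13). Since $8\tau^2L\le\mu/8$, we get $|x^+|^2\le(1-\alpha\mu/2)|x|^2$.

(ii) Insert $4\tau|g||x|\le f(x)+4\tau^2|g|^2|x|^2/f(x)$ instead. This gives
$$|x^+|^2\le|x|^2\exp\Big(-\frac{\alpha\mu}2+\frac{4\tau^2\alpha|g|^2}{f(x)}\Big).$$
Summing (2) over the sweep gives $f(x)-f(x^+)\ge\alpha|g|^2/2$. Hence $\alpha|g|^2/f(x)\le2\ln(f(x)/f(x^+))$. So each sweep multiplies $|x|^2f(x)^{8\tau^2}$ by at most $e^{-\alpha\mu/2}$. By (1), the point $y$ reached after $\nu$ sweeps satisfies
$$(|y|/|x|)^{2+16\tau^2}\le\kappa^{8\tau^2}e^{-\nu\alpha\mu/2}<1.$$

(iii) Assume $\tau\le\frac1{16}$. By (9), a sweep is the linear map $S=I-(I+E)A$, where $A=\alpha Q$ has spectrum in $[\alpha\mu,\frac18]$ and $\|E\|\le2\tau$. We compare $S^\nu$ with gradient descent. For a unit vector $x$, define $D\ge0$ by $D^2=1-|(I-A)^\nu x|^2$. For $\lambda\in[0,1]$,
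$$1-(1-\lambda)^{2\nu}\ge\tfrac12\min\{1,\nu\lambda\}.\tag{14}$$

Let $\xi=1/(8\nu)$, and let $\Gamma\subset\mathbb C$ be the boundary of the triangle with vertices $-\xi$ and $-\xi+(1\pm\mathrm i)/2$. For $z\in\Gamma$ and $\lambda\in[0,\frac18]$,
$$|z-\lambda|\ge\tfrac14(|z+\xi|+\xi+\lambda).$$
On the slanted sides this holds because $z+\xi$ has argument $\pm\pi/4$. On the vertical side it holds because $|z-\lambda|\ge\frac14$. Consequently $\|A(z-A)^{-1}\|\le4$. Moreover $(\lambda/(\lambda+\xi))^2\le8\min\{1,\nu\lambda\}$, so (14) gives $|A(z-A)^{-1}x|\le16D$.

The factorization $z-(I+E)A=(I-EA(z-A)^{-1})(z-A)$ now shows that
$$\|(z-(I+E)A)^{-1}\|\le\frac8{|z+\xi|+\xi}\qquad(z\in\Gamma).$$
The same holds with $E$ replaced by $aE$ for $a\in[0,1]$. By continuity of eigenvalues, $\Gamma$ encloses the spectrum of $(I+E)A$. Cauchy's formula and the resolvent identity give
$$S^\nu x-(I-A)^\nu x=\frac1{2\pi\mathrm i}\oint_\Gamma(1-z)^\nu\big(z-(I+E)A\big)^{-1}EA(z-A)^{-1}x\,dz.$$

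On the slanted sides, $z=-\xi+r(1\pm\mathrm i)$ with $0\le r\le\frac12$, and $|1-z|\le1+\xi-r/2$. There the integrand is $O(\nu e^{-\nu r/2}\tau D)$. On the vertical side, $|1-z|\le1$ and the integrand is $O(\tau D)$. Hence, for an absolute constant $C_1$,
$$|S^\nu x|\le\sqrt{1-D^2}+C_1\tau D\le1-D^2/2+C_1\tau D.$$
By (14), $D^2\ge\frac12\min\{1,\nu\alpha\mu\}$. For small $c'$ and large $C'$, this gives $D\ge4C_1\tau$. Therefore $\|S^\nu\|\le1-\frac18\min\{1,\nu\alpha\mu\}$. ∎

**Remark 4.** Let $\kappa$ exceed an absolute constant. By Theorems 3 and 4(i), the critical stepsize for one sweep has order $1/(L\sqrt\kappa\log P)$ for every $P\ge2$, for both quadratic and general costs. For quadratics and $C/\sqrt\kappa\le\tau\le c'$, the least number of sweeps has order $\tau^2/(\alpha\mu)$, that is, $\alpha L\kappa\log^2P$. At the lower end of this range it is already of order $\sqrt\kappa\log P$. The requirement falls as $\alpha$ decreases, whereas the sufficient condition in [7, Theorem 6] grows like $1/\alpha$ as $\alpha\to0$.

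## 6 Summary

We have bounded from both sides the work per time step that deterministic online coordinate descent needs on smooth strongly convex costs. When $\kappa$ and $P/\ln\kappa$ are large, the multiple updates introduced in [7] are unavoidable for the Gauss–Southwell rule at every constant stepsize. Their number is asymptotic to $P\ln\kappa/(3\alpha\mu)$ as $\alpha L\to0$. For the cyclic rule and large $\kappa$, one sweep suffices up to a stepsize of order $1/(L\sqrt\kappa\log P)$ and fails above that order.

For the Gauss–Southwell rule, we have not determined the exact constant at fixed $\alpha L$, or the order when $P\ll\ln\kappa$. For the cyclic rule, a factor $\ln\kappa$ remains between the bounds on the number of sweeps for nonquadratic costs. Our cyclic upper bounds also require small $\alpha L\log P$, and partial sweeps are not covered.
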